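# The Dependence Limit of Blind Multiclass Ensemble Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blind ensemble classifiers infer labels from annotator responses alone, and their guarantees usually rest on conditional independence. This work determines how much dependence they can tolerate. There are $K$ classes and $M$ annotators, and any $r$ annotators may interact, with arbitrary and class-dependent strength. Let $r^*$ be the largest order at which the unknowns do not outnumber the equations. For all $K\ge2$ and $M\ge19$, the model is shown to be generically identifiable at every order below $r^*$, and at no order above it. For fixed $K$, the limit is $r^*=(1-1/K)M-\mathcal O(\sqrt M)$. For $K\ge5$ and large $M$, order $r^*$ is settled too, so counting parameters is an exact test of identifiability. The results follow from a general theorem on mixtures of hierarchical log-linear models, proved by isolating a single term of a Jacobian determinant.**

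## I. INTRODUCTION

Classifiers that share training data tend to share mistakes, and so do crowd workers who share instructions. Yet the standard model for combining their answers without ground truth treats them as independent given the true label [2]. Under that model, Traganitis, Pagès-Zamora and Giannakis [1] estimate confusion matrices and priors by moment matching, and show that three full-rank annotators make them identifiable. They leave the multiclass problem with dependent annotators open.

Some restriction on dependence is unavoidable, since otherwise any posterior is compatible with any distribution of responses. The question is how weak the restriction can be. A natural scale is the *interaction order* $r$, the largest number of annotators in one term of the class-conditional log-likelihood. Order one is independence, order two gives Ising and Potts models, and order $M$ is unrestricted dependence.

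Identifiability fails when there are more unknowns than equations. The converse is false in general. Goodman's model with three classes and four independent binary responses passes the count and is not identifiable [6]. The same is true of two large independent groups of annotators, although they pass the count by an exponential margin.

The present work shows that the count nevertheless locates the largest tolerable order, to within one. With ten classes and twenty annotators, for example, every set of fifteen annotators may interact. For almost every such ensemble, unlabeled responses still determine the oracle classifier. With sets of sixteen, the model is no longer identifiable. In large ensembles the critical fraction of annotators is $1-1/K$, so multiclass problems tolerate more dependence than binary ones.

Section II gives the model, prior work and tools. Section III states the identifiability results, and Section IV applies them to a blind classifier. Section V evaluates the limit in examples, and Section VI concludes. The central construction is in Appendix A, and the remaining proofs are in Appendix B.

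**Notation:** Functions on a finite set are treated as vectors, with products and exponentials taken entrywise. For a set $S$, $1_S$ is its indicator and $y(S):=\sum_{x\in S}y(x)$. For a function $p$ and a function space $\mathcal L$, $p\mathcal L:=\{pf:f\in\mathcal L\}$, and $\mathcal L_S$ is the subspace of functions that vanish outside $S$. The subvector of $x$ indexed by $A$ is $x_A$.

## II. PROBLEM STATEMENT AND PRELIMINARIES

Each of $N$ i.i.d. data has a hidden label $Y\in\{1,\dots,K\}$, where $K\ge2$. Each of $M$ annotators responds with one of $Q\ge2$ symbols. Ordinarily $Q=K$, but other values allow abstention or coarse answers. The response pattern $X$ lies in a set $\Omega$ of size $n:=Q^M$. The combiner observes only the $N$ patterns.

A *structure* $\Delta$ is a family of sets of annotators that contains all singletons and is closed under taking subsets. Its maximal sets are called *facets*. Let $\mathcal L$ be the space of functions $\sum_{F\in\Delta}f_F(x_F)$. Choose any reference symbol $o_m$ for each annotator. Then the monomials $\prod_{m\in F}1\{x_m=v_m\}$, with $F\in\Delta$ and $v_m\ne o_m$, form a basis of $\mathcal L$. Hence
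$$d:=\dim\mathcal L=\sum_{F\in\Delta}(Q-1)^{|F|}.\tag{1}$$
In the *order-$r$ model*, where $r\ge1$, the structure consists of all sets of size at most $r$, and $d$ equals $d_r:=\sum_{j\le r}\binom Mj(Q-1)^j$.

### A. Prior work

Guarantees for independent annotators typically reduce to uniqueness of a three-way tensor decomposition [1], [3], [7]. The same reduction handles annotators that split into conditionally independent blocks [7], [8]. Grouped dependence among binary classifiers is treated in [4], and class-dependent Ising models have recently been used to combine language-model judges [5].

For two classes and a dependence graph, Stanghellini and Vantaggi [9] study local identifiability. Alexandr, Coons and Sturma [10] show that two-component mixtures of decomposable graphical models have the expected dimension, unless the graph is a clique star. These results use missing edges. The order-$r$ model with $r\ge2$ has none.

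The closest results concern the dimension of mixture models. Montúfar and Morton [12] apply Draisma's tropical method [11] to hierarchical models, certifying full dimension through disjoint Hamming balls of radius $r$. Two such balls exist only if $2r<M$. The bound of Taveira Blomenhofer and Casarotti [13] for varieties with symmetry has the form $K\le n/d-d$, which is void once $d^2>n$. Here $d$ may be nearly $n/K$, and the conclusion is global uniqueness.

Three existing ideas enter the proofs. Passing from tangent spaces to uniqueness follows Chiantini and Ottaviani [14]. Isolating a solution by controlling the cycles of an optimal face comes from work on parallel matching and matroid intersection [15], [16]. The rounding step is pipage rounding [17]. The new difficulty is that the isolating weights must belong to $\mathcal L$, so some cycles cannot be broken by any admissible weight.

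### B. Matroids and linear programming

The *base polytope* $\mathcal P$ of a matroid on a set $G$ is the convex hull of the indicators of its bases. Write $\operatorname{rk}$ for the rank function. The following facts are standard [18], [19].

**F1.** $\mathcal P$ consists of the $y\ge0$ with $y(S)\le\operatorname{rk}(S)$ for all $S$ and $y(G)=\operatorname{rk}(G)$. It contains a point with all entries at most $\tau$ if and only if $\operatorname{rk}(G)-\operatorname{rk}(G\setminus W)\le\tau|W|$ for all $W\subseteq G$.

**F2.** Every edge of $\mathcal P$ is parallel to a difference of two unit vectors. The directions parallel to $\mathcal P$ are exactly the vectors that sum to zero on each connected component of the matroid.

**F3.** The bases that maximize a linear weight are the bases of a matroid.

**F4.** Given $K$ matroids on $G$, the unions of one independent set from each are the independent sets of a matroid. Its rank function is $\min_{A\subseteq S}\{|S\setminus A|+\sum_k\operatorname{rk}_k(A)\}$.

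Strict complementarity [20] is also needed. A solvable linear program with nonnegative variables and equality constraints has an optimal primal-dual pair in which a variable is positive exactly when its dual constraint is tight.

## III. UNSUPERVISED CLASSIFICATION WITH DEPENDENT ANNOTATORS

Two assumptions are adopted.

**As1.** The joint law $p_k(x):=\Pr(Y=k,X=x)$ is proportional to $e^{\theta_k(x)}$, where $\theta_1,\dots,\theta_K\in\mathcal L$. No annotator belongs to every facet.

**As2.** More than half of the annotators satisfy $\Pr(X_m=k\mid Y=k)>\Pr(X_m=k'\mid Y=k)$ for all $k$ and all $k'\ne k$.

As1 places no bound on interaction strengths. Its second part is necessary, because otherwise the labels could be permuted separately for each response of the common annotator. That part holds in the order-$r$ model whenever $r<M$. As2 is used only in Section IV, to name the classes when $Q=K$.

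### A. Maximum a posteriori label estimation

The oracle MAP classifier is $\hat y(x)=\arg\max_kp_k(x)$. Unlabeled data reveal only $P=\sum_kp_k$.

The model is called *generically identifiable* if the following holds for Lebesgue-almost every $(\theta_k)\in\mathcal L^K$: every joint law that satisfies As1 and has the same $P$ equals $(p_k)$ up to one permutation of the classes. Only the true law is required to be generic; its competitors are not.

### B. Identifiability

Counting the normalization on both sides, there are $Kd$ unknowns and $n$ equations.

**Theorem 1.** *Assume As1, and let $\Delta$ contain every set of at most $r_0\ge1$ annotators. Put $\gamma:=2^{1-r_0}$.*

*(a) If $Kd>n$, almost every joint law shares its response distribution with a continuum of others.*

*(b) If $Kd\le n^{1-\gamma}$, the Jacobian of $(\theta_k)\mapsto\sum_ke^{\theta_k}$ has rank $Kd$ almost everywhere.*

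*(c) If $Kd\le(1-1/Q)\,n^{1-\gamma}$, the model is generically identifiable.*

*(d) For $Q\ge3$, the order-$r$ model is generically identifiable if*
$$\frac{Kd_r}{n}\le(1-Q^{-r})\,n^{-2^{1-r}}.\tag{2}$$

The factor $n^{-\gamma}$ is close to one as soon as $r_0$ is well above $\log_2(M\ln Q)$. The number of classes and the pattern of higher interactions are otherwise arbitrary. For the usual ensemble, Theorem 1 yields the main result.

**Theorem 2.** *Let $Q=K$, and let $r^*$ be the largest $r\ge0$ with $Kd_r\le K^M$. Then the order-$r$ model has the following properties.*

*(a) It is not generically identifiable if $r>r^*$.*

*(b) It is generically identifiable if $r<r^*$ and $M\ge19$.*

*(c) It is generically identifiable if $r=r^*$ and $1-Kd_r/K^M\ge(2M\ln K+1)2^{-r}$.*

*(d) For each $K\ge5$ and all sufficiently large $M$, it is generically identifiable if and only if $Kd_r<K^M$.*

The ratio $d_r/K^M$ is the probability that a $\mathrm{Bin}(M,1/K)$ variable is at least $M-r$. For fixed $K$, the Berry–Esseen theorem therefore gives
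$$r^*=\Big(1-\frac1K\Big)M-\frac{z_K}{K}\sqrt{(K-1)M}+\mathcal O(1),\tag{3}$$
where $z_K$ is the $(1-1/K)$-quantile of the standard normal law.

**Remark 1.** The fraction $1-1/K$ is not special to the full order-$r$ model. Let $Q=K$, and let all facets have size at most $(1-1/K-\epsilon)M$. Hoeffding's inequality gives $d/n\le e^{-2\epsilon^2M}$. Theorem 1(c) then applies whenever $2^{r_0}\ge2\epsilon^{-2}\ln K$ and $M\ge\epsilon^{-2}\ln(2K)$. Here $r_0$ does not grow with $M$.

**Remark 2.** The exceptional set is not empty. Take an independent ensemble and permute its labels according to the first annotator's response. The result is an order-two ensemble with the same $P$. For this reason, the classifier of Section IV uses the smallest order that fits.

### C. Structure of the proof

For $p_k=e^{\theta_k}$, the range of the Jacobian is $\mathcal T(p):=\sum_kp_k\mathcal L$. Call $p$ *regular* if

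- **(R1)** this sum is direct; and
- **(R2)** every function $u$ with $u\mathcal L\subseteq\mathcal T(p)$ lies in $\operatorname{span}(p_1,\dots,p_K)$.

The same definition applies to complex exponents, with $\mathcal L$ complexified.

**Lemma 1.** *If one regular tuple exists, real or complex, then the model is generically identifiable.*

The key step is a general condition for directness. Let $\mathcal V$ be a space of real functions on a finite set $G$. Its matroid has as bases the sets $B$ for which restriction from $\mathcal V$ to $\mathbb R^B$ is bijective.

**Lemma 2.** *Let $\ell\ge2$ be an integer. Suppose that*

*(i) the base polytope of $\mathcal V$ contains a point $y$ with all entries at most $\tau$;*

*(ii) every nonzero vector orthogonal to $\mathcal V$ has at least $2\ell$ nonzero entries; and*

*(iii) $K\tau\le|G|^{-2/\ell}$.*

*Then $\sum_ke^{\theta_k}\mathcal V$ is direct for almost every $(\theta_k)\in\mathcal V^K$.*

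Applied on $\Omega$, Lemma 2 gives (R1). To obtain (R2), it is applied again after deleting a *fiber* $C_a:=\{x:x_A=a\}$ of a facet $A$. The next lemma supplies condition (i) in both cases.

**Lemma 3.** *Put $\rho:=d/n$. The base polytope of $\mathcal L$ contains the constant vector with entries $\rho$. After restriction to $\Omega\setminus C_a$, the base polytope contains a point with entries at most $\rho/(1-1/Q)$. In the order-$r$ model with $Q\ge3$, this bound improves to $\rho/(1-Q^{-r})$.*

Low orders are covered by a Fourier version of the ball packing used in [11], [12].

**Lemma 4.** *Let $Q=K$. The order-$r$ model has a regular tuple if $K\ge3$ and $M\ge2r+1$, or if $K=2$ and $M\ge2r+2$.*

## IV. PERFORMANCE ANALYSIS

Let $Q=K$, and let $\hat P$ be the empirical distribution of the response patterns. It is the $M$th-order analogue of the moment tensors matched in [1].

> **Algorithm 1** Blind classification with unknown interaction order
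>
> 1. For $r=1,2,\dots$, find a joint law $\hat p$ of order $r$ that minimizes $\|\sum_k\hat p_k-\hat P\|_2$ to within $1/N$.
> 2. Stop at the first $r$ whose residual is at most $N^{-1/3}$.
> 3. Permute the classes of $\hat p$ so that As2 holds, if possible.
> 4. Assign to pattern $x$ the label $\arg\max_k\hat p_k(x)$.

**Theorem 3.** *Let $r$ be an order at which Theorem 2 asserts identifiability. For almost every order-$r$ law satisfying As2, there are $\alpha,\beta>0$ such that, with probability at least $1-\alpha e^{-\beta N^{1/3}}$, Algorithm 1 selects $r$ and agrees with the oracle MAP classifier on every pattern. Moreover, $\|\hat p-p\|_2=\mathcal O(N^{-1/2})$ in probability.*

The constants depend on the ensemble. No computational guarantee is claimed for step 1.

## V. NUMERICAL EXAMPLES

Table I evaluates the criteria for $M=20$ and $Q=K$. Its entries come from binomial probabilities, not from simulation. Condition (2) holds at $r^*$ in each row, so the model is generically identifiable exactly when $r\le r^*$. Ball packing stops at $r=9$.

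| $K$ | $r^*$ | $Kd_{r^*}/n$ | Right side of (2) | $Kd_{r^*+1}/n$ |
|---|---|---|---|---|
| 3 | 11 | 0.572 | 0.979 | 1.02 |
| 5 | 14 | 0.979 | 0.996 | 1.85 |
| 10 | 15 | 0.432 | 0.997 | 1.33 |

TABLE I. LARGEST IDENTIFIABLE ORDER FOR $M=20$ ANNOTATORS.

## VI. CONCLUSIONS AND FUTURE DIRECTIONS

For generic ensembles of at least 19 annotators, blind classification tolerates interactions up to the order allowed by the parameter count, with at most one order left undecided. That order is settled for $K\ge5$ and large $M$, although the proof gives no effective bound on how large $M$ must be.

The results describe what can be learned in principle, since models near the limit have exponentially many parameters. Open directions include: i) the remaining boundary cases, and ensembles with fewer than 19 annotators; ii) quantitative conditioning bounds; and iii) efficient fitting for sparse structures with large facets.

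## APPENDIX A
## THE ISOLATION ARGUMENT

This appendix proves Lemma 2. Put $h:=\dim\mathcal V$. Let $\mathbf V$ be a $|G|\times h$ matrix whose columns form a basis of $\mathcal V$, and let $\mathcal P$ be the base polytope. The goal is a nonzero $Kh\times Kh$ minor of
$$\mathbf J(\theta):=\big[\operatorname{diag}(e^{\theta_1})\mathbf V,\ \dots,\ \operatorname{diag}(e^{\theta_K})\mathbf V\big].\tag{4}$$

### A. Choosing the exponents

The polytope
$$\mathcal Q:=\Big\{(y_1,\dots,y_K)\in\mathcal P^K:\ \sum_ky_k=Ky\Big\}$$
is nonempty. Project it by $(y_k)\mapsto(\mathbf V^\top y_k)$. Choose a vertex of the image and a linear functional $(c_k)$ that is maximized only there. Set $\omega_k:=\mathbf Vc_k\in\mathcal V$. All maximizers of $\sum_k\langle\omega_k,y_k\rangle$ over $\mathcal Q$ then have the same values of $\mathbf V^\top y_k$.

Write this maximization as a linear program in convex weights $\lambda_{k,B}$, where $y_k=\sum_B\lambda_{k,B}1_B$. Take a strictly complementary solution. Let $(y_k^*)$ be its primal point, and let $v\in\mathbb R^G$ be the multiplier of the constraint $\sum_ky_k=Ky$. Then $\lambda_{k,B}>0$ exactly when $B$ maximizes $(\omega_k-v)(B)$ among all bases.

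By F3, these maximizing bases define a matroid $\mathcal M_k$. The point $y_k^*$ lies in the relative interior of its base polytope.

### B. A graph without short cycles

Form a bipartite graph as follows. One side consists of the points of $G$. The other consists of the pairs $(k,D)$, where $D$ is a connected component of $\mathcal M_k$. For each $x$ and $k$, an edge labeled $(x,k)$ joins $x$ to its component in $\mathcal M_k$.

Given a cycle, assign alternating signs $\pm1$ to its edges and zero to all other edges. Let $z_k(x)$ be the value on edge $(x,k)$. Then $\sum_kz_k=0$, and each $z_k$ sums to zero on every component of $\mathcal M_k$.

By F2, for small $\epsilon>0$ each $y_k^*+\epsilon z_k$ stays in the base polytope of $\mathcal M_k$. The perturbed tuple lies in $\mathcal Q$. It is also optimal, because on $\mathcal Q$ the objective equals $\sum_k\langle\omega_k-v,y_k\rangle+K\langle v,y\rangle$. Consequently $\mathbf V^\top z_k=0$ for every $k$. Some $z_k$ is nonzero, so (ii) shows that *every cycle passes through at least $2\ell$ points of $G$*.

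Consider the paths that start and end in $G$ and contain exactly $\ell$ points of $G$. Two distinct such paths with the same endpoints would produce a cycle through at most $2\ell-2$ points. Hence there are fewer than $|G|^2$ such paths. Every cycle contains one of them.

### C. Choosing the rows

Let $\mathcal M$ be the union of the matroids $\mathcal M_k$. The vector $Ky=\sum_ky_k^*$ has entries at most one. For $A\subseteq S$, it therefore satisfies
$$Ky(S)\le|S\setminus A|+\sum_ky_k^*(A)\le|S\setminus A|+\sum_k\operatorname{rk}_k(A).$$
Its entries sum to $Kh$, and $\mathcal M$ has rank at most $Kh$. By F1 and F4, the rank is exactly $Kh$, and $Ky$ lies in the base polytope of $\mathcal M$.

Let $W$ range over the point sets of the paths just counted, and define
$$\Psi(w):=\sum_W\prod_{x\in W}w(x).$$
Conditions (i) and (iii) give $\Psi(Ky)<|G|^2(K\tau)^\ell\le1$.

The polynomial $\Psi$ is multilinear with nonnegative coefficients. On the nonnegative orthant, it is therefore concave along every difference of two unit vectors. Take a minimizer of $\Psi$ over the base polytope of $\mathcal M$ that lies in a face of least dimension. If this face had positive dimension, one could move parallel to one of its edges, in either direction, until reaching its boundary. By F2 and concavity, one of the two endpoints would be a minimizer in a smaller face.

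The minimum is thus attained at a vertex $1_E$. Since $\Psi(1_E)$ is a nonnegative integer below one, it is zero. So $E$ contains none of the sets $W$, and *no cycle has all of its points in $E$*.

### D. The isolated term

As a basis of $\mathcal M$, the set $E$ has a partition $(B_1,\dots,B_K)$ with each $B_k$ a basis of $\mathcal M_k$. This partition is unique. A second one would give edge values $1_{B_k}(x)-1_{B_k'}(x)$, not all zero, that sum to zero at every vertex of the graph. Their support would contain a cycle with all of its points in $E$.

Set $\theta_k=t\omega_k$. Laplace expansion of the minor of (4) with rows $E$ gives
$$\sum_{(B_1,\dots,B_K)}\pm\Big(\prod_k\det\mathbf V_{B_k}\Big)\exp\Big(t\,v(E)+t\sum_k(\omega_k-v)(B_k)\Big).$$
The sum runs over ordered partitions of $E$ into bases of the matroid of $\mathcal V$, and $\mathbf V_B$ is the submatrix with rows $B$. The coefficient of $t$ is largest exactly when every $B_k$ is a basis of $\mathcal M_k$. One term has this property, so the minor is nonzero for large $t$. Being analytic in $\theta$, it is nonzero almost everywhere. □

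## APPENDIX B
## PROOFS

Standard properties of semialgebraic sets are used below [21]. Dimension is preserved by closure and by semialgebraic maps with finite fibers. A set of dimension $e$ is locally an $e$-dimensional $C^1$ manifold outside a subset of smaller dimension.

**Proof of Lemma 1.** Let $b_1,\dots,b_d$ be a basis of $\mathcal L$, and note that $d\ge2$. Consider the linear system
$$ub_i=\sum_kp_kf_{k,i},\qquad i=1,\dots,d,$$
in an unknown function $u$ and unknowns $f_{k,i}\in\mathcal L$. It always has the $K$-dimensional family of solutions $u=\sum_kc_kp_k$, $f_{k,i}=c_kb_i$. Regularity says precisely that it has no others. This is the nonvanishing of some minor, and each minor is an entire function of $\theta$. Hence almost every real tuple is regular.

Drop the normalization, since common scaling does not affect uniqueness. The manifold $\mathcal E:=\{e^f:f\in\mathcal L\}$ is semialgebraic, because $\mathcal L$ has a basis of indicator functions. Define $\Phi(p):=\sum_kp_k$ on $\mathcal E^K$, and let $\mathcal Z$ be its image.

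By (R1), $\Phi$ is an immersion at regular tuples. Thus $\dim\mathcal Z=Kd$. Outside a set of smaller dimension, $p$ is regular and $\mathcal Z$ is a manifold near $P=\Phi(p)$, with tangent space $\mathcal T(p)$.

Fix such a $p$, and let $q\in\mathcal E^K$ be any tuple with $\Phi(q)=P$. For $f\in\mathcal L$, the curve $P+q_j(e^{tf}-1)$ lies in $\mathcal Z$. Differentiating at $t=0$ gives $q_j\mathcal L\subseteq\mathcal T(p)$. By (R2), each $q_j$ is a linear combination of the $p_k$.

Generically, no combination with two or more nonzero coefficients belongs to $\mathcal E$. To see this, fix an index set $I$ with $|I|\ge2$ and signs $s_k$. Among tuples $(p_k)_{k\in I}$ with $\sum_{k\in I}p_k\mathcal L$ direct, the map $(p_k)\mapsto\sum_{k\in I}s_kp_k$ is an immersion. The preimage of $\mathcal E$ is therefore a cone of dimension at most $d$. Rescaling the components separately raises the dimension to at most $d+|I|-1$, which is less than $|I|d$.

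Exclude these finitely many sets. Each $q_j$ is then a positive multiple of a single $p_k$. The $p_k$ are linearly independent and $\sum_jq_j=\sum_kp_k$, so $q$ is a permutation of $p$. Removing the closures of the excluded sets shows that all these conclusions hold on an open set of full measure. □

**Proof of Lemma 3.** Permuting the symbols of each annotator preserves $\mathcal L$, and these permutations act transitively on $\Omega$. Averaging the indicator of a basis over them gives the constant vector $\rho$. Every basis meets a set $S$ in at least $\dim\mathcal L_S$ points, so the same average gives
$$\dim\mathcal L_S\le\rho|S|.\tag{5}$$

The space $\mathcal L_{C_a}$ is spanned by $1_{C_a}$. Indeed, choose $o_m\ne a_m$ for $m\in A$. Every monomial of a function supported on $C_a$ then involves all of $A$, and $A$ is maximal in $\Delta$.

The set $\Omega\setminus S$ has rank $d-\dim\mathcal L_S$. By F1, the restricted base polytope therefore contains a point with entries at most
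$$\tau:=\max_{S\supsetneq C_a}\frac{\dim\mathcal L_S-1}{|S|-|C_a|}.$$
By symmetry, $\tau$ does not depend on $a$.

Put $\psi(S):=\dim\mathcal L_S-\tau|S|$. This function is supermodular, and $\psi(S)\le\psi(C_a)$ for all $S\supseteq C_a$. The supersets of $C_a$ that attain equality are consequently closed under union. Let $S_a$ be the largest of them. It strictly contains $C_a$ and attains the maximum defining $\tau$.

Every symmetry preserving $C_a$ preserves $S_a$. Thus $S_a$ is a union of fibers of $A$, including some $C_b$ with $b_m\ne a_m$ for some $m\in A$. Permuting the symbols other than $a_m$ at annotator $m$ shows that $|S_a|\ge Q|C_a|$. By (5),
$$\tau\le\frac{\rho}{1-|C_a|/|S_a|}\le\frac{\rho}{1-1/Q}.\tag{6}$$

Now take the order-$r$ model with $Q\ge3$. Whenever $C_b\subseteq S_a$, maximality gives $S_a\subseteq S_b$, and equal sizes give $S_a=S_b$. Replace $b_m$ above by a symbol different from both $a_m$ and $b_m$. The resulting fiber also lies in $S_a=S_b$, so $S_b$ contains the fiber of a Hamming neighbor of $b$.

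Permutations of the annotators in $A$ are symmetries of this model as well. Hence every $S_b$ contains the fibers of all Hamming neighbors of $b$. Connectivity of the Hamming graph gives $S_a=\Omega$, and the first inequality in (6) gives the improved bound. □

**Proof of Lemma 4.** Identify symbols and classes with $\mathbb Z_K$, and write $\chi_\xi(x):=e^{2\pi i\,\xi\cdot x/K}$. The complexified space $\mathcal L$ is spanned by the $\chi_\xi$ for which $\xi$ has at most $r$ nonzero entries.

Take $p_k=\chi_{(k,\dots,k)}$. Then $p_k\mathcal L$ is spanned by the $\chi_\xi$ for which $k$ occurs at least $M-r$ times in $\xi$. Call such $\xi$ *covered*. Since $2r<M$, no $\xi$ is covered by two classes, which proves (R1).

If $u\mathcal L\subseteq\mathcal T(p)$, then the radius-$r$ Hamming ball around every frequency $\xi$ of $u$ is covered. Suppose that such a $\xi$ is not constant. After subtracting a constant vector, it has between $1$ and $r$ nonzero entries. Change at most $r$ of its zeros to obtain exactly $r+1$ nonzero entries, not all equal if $K\ge3$.

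Zero now occurs $M-r-1$ times. Any other symbol occurs at most $r$ times if $K\ge3$, and $r+1$ times if $K=2$. All these counts are below $M-r$, a contradiction. This proves (R2). □

**Proof of Theorem 1.** For (a), apply the constant rank theorem where the Jacobian has maximal rank. This is an open set of full measure, and the fibers there have dimension at least $Kd-n>0$.

For the other parts, first verify condition (ii) of Lemma 2 with $\ell=2^{r_0}$. Suppose that a nonzero $z\perp\mathcal L$ has fewer than $2^{r_0+1}$ support points. Choose an annotator whose symbol varies on the support, and keep only the points carrying its least frequent occurring symbol. At most half of the points remain. After at most $r_0$ such steps, exactly one point remains. The indicator of the imposed conditions belongs to $\mathcal L$ and is not orthogonal to $z$, a contradiction. Condition (ii) also holds on every subset of $\Omega$, by extending vectors with zeros.

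Lemmas 2 and 3 now prove (b), since $2/\ell=\gamma$.

Under (c), or under (d) with $r_0=r$, those lemmas also apply on the complement of every fiber of every facet. Hence, for almost every $p$, the sum $\sum_kp_k\mathcal L$ is direct on $\Omega$, and the sum of the restricted spaces is direct on each such complement.

Fix such a $p$, and suppose that $u\mathcal L\subseteq\mathcal T(p)$. For a fiber $C_a$ of a facet $A$, write
$$u1_{C_a}=\sum_kp_kf_k,\qquad f_k\in\mathcal L.$$
The right side vanishes outside $C_a$, so each $f_k$ does too. By the proof of Lemma 3, each $f_k$ is a multiple of $1_{C_a}$. Summing over $a$ gives $u=\sum_kp_kc_k$, where each $c_k$ depends only on $x_A$ and thus belongs to $\mathcal L$.

By (R1), the functions $c_k$ are the same for every facet. Every annotator is missing from some facet, so each $c_k$ is constant. This proves (R2), and Lemma 1 completes the proof. □

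**Proof of Theorem 2.** Part (a) follows from Theorem 1(a). For $K=2$, the inequality $2d_r<2^M$ means $M\ge2r+2$, so (b) and (c) follow from Lemmas 1 and 4. Assume from now on that $K\ge3$.

*Part (b).* If $2r<M$, use Lemmas 1 and 4. Otherwise $M\le2r$ and $r\ge10$.

Put $s:=M-r-1$. Since $r+1\le r^*$, a $\mathrm{Bin}(M,1/K)$ variable is at least $s$ with probability at most $1/K<1/2$. Its median is at least $\lfloor M/K\rfloor$ [22]. Hence $s>M/K$, which is equivalent to $(K-1)s>r+1$.

The ratios of successive terms $\binom Mj(K-1)^j$ decrease with $j$. Therefore
$$\frac{d_{r+1}}{d_r}\ge\frac{(K-1)(s+1)}{r+1}\ge1+\frac{K-1}{M}\ge K^{1/M},$$
and so $Kd_r/n\le K^{-1/M}$. Also, $-\log_K(1-K^{-r})\le2\cdot3^{-r}$. Thus (2) holds provided that
$$M^22^{1-r}+2M3^{-r}\le1.$$
The left side is at most $8r^22^{-r}+4r3^{-r}$, which is below one for all $r\ge10$.

*Part (c).* The right side of (2) is at least $1-(2M\ln K+1)2^{-r}$.

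*Part (d).* Only $r=r^*$ remains. The argument follows Mahler's treatment of powers of rationals [24], and uses this case of Ridout's theorem [23]:

> Fix two disjoint finite sets of primes and numbers $0\le\mu<\kappa\le1$. Consider reduced positive fractions $a/b$, where $b$ is composed of primes from the first set, and $a$ is a product of primes from the second set times a positive integer at most $a^\mu$. Only finitely many of them satisfy $0<|a/b-1|<b^{-\kappa}$.

Put $\eta:=1-Kd_r/n\ge0$. Every term of $n-d_r=\sum_{j>r}\binom Mj(K-1)^j$ is divisible by $(K-1)^{r+1}$. Write $n-d_r=(K-1)^{r+1}w$. Then
$$\frac{(K-1)^rw}{K^{M-1}}=1+\frac{\eta}{K-1}.\tag{7}$$
Since $K-1$ and $K$ are coprime, the left side is not one. Hence $\eta>0$. Define
$$\mu_0:=1-(1-1/K)\log_K(K-1),\qquad\kappa_0:=(1-1/K)\log_K2.$$
For $K\ge5$ we have $2^{K-1}>eK>K(K/(K-1))^{K-1}$, which gives $\mu_0<\kappa_0$. Choose $\mu_0<\mu<\kappa<\kappa_0$.

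By (3), $r/M\to1-1/K$. For large $M$, the integer $w$ is therefore at most the $\mu$th power of the numerator in (7). Reducing the fraction divides $w$ and the numerator by the same integer, so this bound is preserved.

If the condition in (c) failed for infinitely many $M$, then $0<\eta<K^{-\kappa M}$ for infinitely many $M$. The fractions (7) would tend to one without equaling it, and would contradict Ridout's theorem for the primes dividing $K$ and $K-1$. Thus (c) applies for all large $M$. □

**Proof of Theorem 3.** Take $p$ in the open set of full measure constructed in the proof of Lemma 1. Exclude two further null sets: the laws with $p_k(x)=p_{k'}(x)$ for some $x$ and $k\ne k'$, and those for which $P$ lies in the closure of a lower-order model. The second set is null because such a closure has dimension at most $Kd_{r-1}<Kd_r$.

By Hoeffding's inequality, $\|\hat P-P\|_2\le N^{-1/3}/2$ except with probability at most $2n\,e^{-N^{1/3}/(2n)}$. On this event and for large $N$, all lower orders are rejected and order $r$ is accepted. The fitted law satisfies
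$$\|\Phi(\hat p)-P\|_2\le2\|\hat P-P\|_2+1/N.$$

The map $\Phi$ sends a neighborhood of $p$ diffeomorphically onto a neighborhood of $P$ in $\mathcal Z$, and decompositions are unique throughout that neighborhood. After a permutation, $\|\hat p-p\|_2$ is therefore at most a constant times the right side. This gives the rate $N^{-1/2}$.

The inequalities in As2 are strict, so they persist near $p$. No other permutation satisfies As2, because any two majorities share an annotator. Finally, $p$ has no ties and $\Omega$ is finite, so the two MAP rules coincide for large $N$. Enlarging $\alpha$ covers the remaining values of $N$. □

## REFERENCES

[1] P. A. Traganitis, A. Pagès-Zamora, and G. B. Giannakis, "Blind multiclass ensemble classification," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[2] A. P. Dawid and A. M. Skene, "Maximum likelihood estimation of observer error-rates using the EM algorithm," *Appl. Statist.*, vol. 28, 1979.

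[3] Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan, "Spectral methods meet EM: A provably optimal algorithm for crowdsourcing," *J. Mach. Learn. Res.*, vol. 17, 2016.

[4] A. Jaffe, E. Fetaya, B. Nadler, T. Jiang, and Y. Kluger, "Unsupervised ensemble learning with dependent classifiers," in *Proc. AISTATS*, 2016.

[5] K. Balasubramanian, A. Podkopaev, and S. P. Kasiviswanathan, "Dependence-aware label aggregation for LLM-as-a-judge via Ising models," arXiv:2601.22336, 2026.

[6] L. A. Goodman, "Exploratory latent structure analysis using both identifiable and unidentifiable models," *Biometrika*, vol. 61, 1974.

[7] E. S. Allman, C. Matias, and J. A. Rhodes, "Identifiability of parameters in latent structure models with many observed variables," *Ann. Statist.*, vol. 37, 2009.

[8] J. Bowers and S. Culpepper, "Dependent latent class models," arXiv:2205.08677, 2022.

[9] E. Stanghellini and B. Vantaggi, "Identification of discrete concentration graph models with one hidden binary variable," *Bernoulli*, vol. 19, 2013.

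[10] Y. Alexandr, J. I. Coons, and N. Sturma, "Mixtures of discrete decomposable graphical models," arXiv:2401.15950, 2024.

[11] J. Draisma, "A tropical approach to secant dimensions," *J. Pure Appl. Algebra*, vol. 212, 2008.

[12] G. Montúfar and J. Morton, "Dimension of marginals of Kronecker product models," *SIAM J. Appl. Algebra Geom.*, vol. 1, 2017.

[13] A. Taveira Blomenhofer and A. Casarotti, "Nondefectivity of invariant secant varieties," arXiv preprint, 2023.

[14] L. Chiantini and G. Ottaviani, "On generic identifiability of 3-tensors of small rank," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012.

[15] S. Fenner, R. Gurjar, and T. Thierauf, "Bipartite perfect matching is in quasi-NC," in *Proc. STOC*, 2016.

[16] R. Gurjar and T. Thierauf, "Linear matroid intersection is in quasi-NC," in *Proc. STOC*, 2017.

[17] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

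[18] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[19] E. M. Feichtner and B. Sturmfels, "Matroid polytopes, nested sets and Bergman fans," *Port. Math.*, vol. 62, 2005.

[20] A. J. Goldman and A. W. Tucker, "Theory of linear programming," in *Linear Inequalities and Related Systems*. Princeton Univ. Press, 1956.

[21] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[22] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statist. Neerlandica*, vol. 34, 1980.

[23] D. Ridout, "Rational approximations to algebraic numbers," *Mathematika*, vol. 4, 1957.

[24] K. Mahler, "On the fractional parts of the powers of a rational number (II)," *Mathematika*, vol. 4, 1957.
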